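# Sharp Prediction Rates for Efficient Inference under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model fitted to labeled data is often used to study a population in which only covariates are recorded. We determine how accurate this model must be for semiparametrically efficient inference under label shift. Lee, Ma and Zhao (2025b) require a prediction error of $o_p(n^{-1/4})$, and their proof uses a bounded inverse that does not exist for a continuous outcome. We propose a three-step estimator that needs no such inverse. Under arbitrary ill-posedness, it is efficient when the prediction error is $O_p(n^{-1/4})$. Under a stability inequality of order $\kappa\in(0,1)$, it is efficient when the error is $o_p(n^{-(1-\kappa)/(4-2\kappa)})$, an exponent that decreases from $1/4$ to $0$. Both thresholds are sharp. Beyond them no estimator is root-$n$ consistent at every distribution, and efficiency is unattainable even when a known unbiased proxy makes root-$n$ estimation trivial. The method balances the two samples on ratios of predictions, so that the Fredholm equation in the efficient influence function need only be solved consistently.

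**Keywords:** black-box prediction, efficient influence function, ill-posed inverse problem, label shift, semiparametric statistics.

## 1. Introduction

In many studies, the population of interest is one in which the outcome is never measured. A biomarker may be assayed in a research cohort but not in routine care. A pollutant may be measured at reference stations and seen elsewhere only through satellite images. The analyst then holds labeled data
$$(Y_i,X_i),\quad i=1,\dots,n,\quad\text{i.i.d. from a source population }\mathcal P,\tag{1}$$
independent unlabeled data
$$X_i,\quad i=n+1,\dots,N,\quad\text{i.i.d. from a target population }\mathcal Q,\tag{2}$$
and a machine learning (ML) model for the distribution of $Y$ given $X$. The covariates are often too complex for smoothness assumptions to be credible. It is then natural to treat the model as a black box, about which only an error rate is assumed.

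When $\mathcal P=\mathcal Q$, little is asked of the model. Prediction-powered inference (Angelopoulos et al., 2023) is valid for any predictions, and efficiency calls only for consistent ones; see Lee and Kim (2026). We study *label shift*, where the populations share the law of $X$ given $Y$ but differ in the law of $Y$. The outcome density ratio $\rho$ must then be recovered from an inverse problem, and prediction errors are harder to remove.

Lee, Ma and Zhao (2025a) derived the efficient influence function (EIF) for this model. Lee, Ma and Zhao (2025b), henceforth LMZ, proposed an estimator based on it, and their main theorem asserts efficiency when the prediction error is $o_p(n^{-1/4})$. Liu, Wang and Han (2026) replace the ML model by linear sieves. Their efficiency result assumes that the sieve matrices have singular values bounded away from zero, and that the covariate function in the EIF has smoothness exceeding the dimension of $X$. Estimation of $\rho$ itself is studied by Zhang et al. (2013), Kim et al. (2024) and Liu and Guo (2026).

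There is also a wider literature on functionals of inverse problems. Ai and Chen (2012) treat efficient sieve estimation under smoothness conditions. Bennett et al. (2023) obtain root-$n$ inference under source conditions. They assume known classes that contain both nuisance functions and their conditional expectations, with critical radius $o(n^{-1/4})$ or smaller, and they target minimum-norm solutions, which need not give the EIF. Ghassami, Robins and Rotnitzky (2025) reduce the sensitivity of such procedures to an estimated operator. To our knowledge, the prediction rate that efficiency requires under label shift has not been identified.

The goal of this paper is to identify it. Let $\epsilon_n$ be the prediction error, take the two sample sizes to be comparable, and let $\kappa$ be the stability order defined in Section 4.3.

| Setting | Our estimator is efficient if | No estimator is always efficient if |
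|---|---|---|
| Arbitrary ill-posedness | $\epsilon_n=O(n^{-1/4})$ | $\epsilon_n\ne O(n^{-1/4})$ |
| Stability of order $\kappa\in(0,1)$ | $\epsilon_n=o(n^{-(1-\kappa)/(4-2\kappa)})$ | $\epsilon_n\neq O(n^{-(1-\kappa)/(4-2\kappa)})$ |

For example, suppose that $\rho$ has two derivatives and that $X$ encodes, in an unknown way, a measurement of $Y$ with Laplace noise. The requirement $o_p(n^{-1/4})$ is then relaxed to $o_p(n^{-1/6})$.

Section 2 reviews the EIF and the existing result. Sections 3 and 4 give the method and its theory. Section 5 treats discrete outcomes, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2. Review: Label Shift and the Efficient Influence Function

Let $Y$ take values in a compact metric space $\mathcal Y$, equipped with a probability measure $\nu$ of full support. The covariate takes values in any standard Borel space. Write $\mathrm E_p$ and $\mathrm E_q$ for integration over a new observation from $\mathcal P$ and $\mathcal Q$. Label shift means that
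$$\mathrm E_q\{f(Y,X)\}=\mathrm E_p\{\rho(Y)f(Y,X)\}\quad\text{for all bounded }f.$$
The parameter $\theta\in\Theta\subset\mathbb R^d$ solves $\mathrm E_q\{U_\theta(Y,X)\}=0$, where $U_\vartheta$, $\vartheta\in\Theta$, are known $\mathbb R^d$-valued functions.

The effective sample size is $\bar n=n(N-n)/N$. We let $\bar n\to\infty$ and $n/N\to\pi\in[0,1]$, and treat $\pi$ as a known design constant.

Let $p_x$ be the $\nu$-density of $Y$ given $X=x$ in $\mathcal P$, and let $\hat p_x$ be the probability density returned by the ML model. Put
$$Tf(x)=\int f(y,x)p_x(y)\,d\nu(y),\qquad \hat Tf(x)=\int f(y,x)\hat p_x(y)\,d\nu(y),\qquad S=\hat T-T.$$
The norms of $L^2(\nu)$ and $L^2(\mathcal P)$ are written $\|\cdot\|_\nu$ and $\|\cdot\|_2$.

### 2.1. The Existing Efficiency Result

For a positive function $f$ on $\mathcal Y$, let $G_f=(1-\pi)f^2+\pi f$. Define
$$g=G_\rho,\qquad F=(1-\pi)\rho^2U_\theta+a,\qquad b=\frac{TF}{Tg},\tag{3}$$
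where the function $a(y)$ solves the Fredholm equation
$$\mathrm E_p\{b(X)\mid Y\}=\mathrm E_p\{U_\theta(Y,X)\mid Y\}.\tag{4}$$
Our $a$ is $(1-\pi)\rho$ times that of LMZ. Let $A=\{\mathrm E_q\dot U_\theta\}^{-1}$, where the dot denotes the derivative in the parameter. We call $\hat\theta$ *efficient* if
$$\hat\theta-\theta=-A\Big[\frac1n\sum_{i\le n}\rho(Y_i)\{U_\theta(Y_i,X_i)-b(X_i)\}+\frac1{N-n}\sum_{i>n}b(X_i)\Big]+o_p(\bar n^{-1/2}).\tag{5}$$
In that case $\bar n^{1/2}(\hat\theta-\theta)\to N(0,\Sigma)$ in distribution, with
$$\Sigma=A\big[(1-\pi)\mathrm E_p\{\rho^2(U_\theta-b)^{\otimes2}\}+\pi\mathrm E_q(b^{\otimes2})\big]A^{\mathrm T}.\tag{6}$$

For $0<\pi<1$, (5) is asymptotic linearity with the EIF of Lee, Ma and Zhao (2025a), and it gives the conclusion of Theorem 4 of LMZ. Graham and Rotnitzky (2026) examine the models relative to which bounds of this kind hold.

For every $\pi\in[0,1]$, the function $b$ minimizes (6) among the square-integrable solutions of (4). Indeed, if $\mathrm E_p\{h(X)\mid Y\}=0$, then replacing $b$ by $b+h$ produces the cross term
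$$\mathrm E_p[h\{gb-(1-\pi)\rho^2U_\theta\}^{\mathrm T}]=\mathrm E_p(ha^{\mathrm T})=0.$$

Theorem 4 of LMZ assumes completeness, smooth outcome densities, a smooth Fredholm kernel and a bounded solution $a$. It also assumes a uniformly consistent estimator of $\rho$, and a prediction error of $o_p(n^{-1/4})$ for each bounded function of $Y$.

### 2.2. The Limitation and Our Contributions

Lemma 1 of LMZ, and the analogous lemma invoked in the proof of their Theorem 4, state that the Fredholm operator has a bounded inverse. Under their kernel conditions this operator is compact, and a compact operator on an infinite-dimensional space is never bounded below. Their argument therefore does not cover a continuous outcome. We make no claim about their estimator itself, and we use only the form of the EIF from their work.

The missing inverse matters. Given estimates $\hat\rho$ and $\tilde b$, the estimating equation has bias
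$$-\mathrm E_p\{T(\hat\rho-\rho)\cdot(\tilde b-b)\}.\tag{7}$$
The efficient weight $1/Tg$ depends on $\rho^2$, and no convergence rate for $\rho$ can be guaranteed (Remark 3). The usual bound on (7) by a product of rates is thus unavailable.

We control (7) without any rate for $\tilde b$. This gives efficiency for continuous outcomes, at prediction rates that cannot be relaxed. It also permits any ratio of sample sizes, whereas the bandwidth condition of LMZ forces $N=o(n^{3/2})$.

## 3. Proposed Methodology

Split each of the samples (1) and (2) into three parts of nearly equal size, giving folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$. The ML model is fitted on $\mathcal D_1$ or on external data. We write $\mathbb P$ and $\mathbb Q$ for the labeled and unlabeled averages on the fold in use.

Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal Y$, such as a Sobolev space, with kernel $k$ and feature map $\varphi(y)=k(\cdot,y)$. For a Hilbert-space-valued function $\psi$ of $x$, define
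$$\mathrm{Match}[\psi]=\operatorname*{argmin}_{f\in\mathcal H}\ \bar n\,\big\|\mathbb Q\psi(X)-\mathbb P\{f(Y)\psi(X)\}\big\|^2+\|f\|_{\mathcal H}^2.\tag{8}$$
This is a penalized form of kernel mean matching (Zhang et al., 2013). By the representer theorem, it is a finite linear system that involves $\psi$ only through $\langle\psi(x),\psi(x')\rangle$.

### 3.1. An Initial Step for Estimating $\rho$ and $\theta$

On $\mathcal D_2$, we match the predictions themselves:
$$\check\rho=\mathrm{Match}[x\mapsto\hat p_x],\qquad \tilde\theta\in\operatorname*{argmin}_{\vartheta\in\Theta}|\mathbb P(\check\rho\,U_\vartheta)|.\tag{9}$$
Here $\hat p_x$ is viewed as an element of $L^2(\nu)$. The use of predictions as moment functions follows Lipton, Wang and Smola (2018) and, in instrumental regression, Wang, Zhou and Zhu (2022).

### 3.2. Consistently Solving the Fredholm Equation

For $f\in\mathcal H$ with $\min f>0$ and $\alpha\in L^2(\nu)^d$, the analogue of (3) is
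$$B_{f,\alpha}=\frac{\hat T\{(1-\pi)f^2U_{\tilde\theta}+\alpha\}}{\hat TG_f}.$$
Plugging in $\check\rho$ would perturb an ill-posed equation by an error of unknown size. We avoid this by estimating $\rho$ and $a$ jointly. Still on $\mathcal D_2$, let
$$J(f,\alpha)=\|f\|_{\mathcal H}^2+\|\alpha\|_\nu^2+(\log\bar n)\Big[\|\mathbb Q\hat p_X-\mathbb P(f\hat p_X)\|_\nu^2+\big\|\mathbb P\{\varphi(Y)\otimes(U_{\tilde\theta}-B_{f,\alpha})\}\big\|^2\Big].\tag{10}$$
Choose $(\tilde\rho,\tilde a)$ with $J(\tilde\rho,\tilde a)\le\inf J+1/\bar n$, and set $\tilde b=B_{\tilde\rho,\tilde a}$. Since $J$ is continuous, a measurable choice can be made from a countable dense set. This step is nonlinear Tikhonov regularization (Engl, Kunisch and Neubauer, 1989).

### 3.3. Efficiently Estimating $\theta$

We now repeat (8) with features whose linear span contains every $B_{f,\alpha}$ with $f$ near $\tilde\rho$. Let $\varphi_2=(\varphi,\varphi\otimes\varphi)$ and $\tilde c=\min G_{\tilde\rho}$, and define
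$$\chi(x)=\frac{\hat p_x(\cdot)\,\{1,U_{\tilde\theta}(\cdot,x)^{\mathrm T}\}^{\mathrm T}}{\hat TG_{\tilde\rho}(x)}\in L^2(\nu)^{1+d},\qquad \zeta(x)=\frac{\tilde c\,\hat T\varphi_2(x)}{2\,\hat TG_{\tilde\rho}(x)}.$$
With $k(y,y)\le1$ we have $\|\zeta\|^2\le1/2$. The features are
$$\psi(x)=\big(\hat p_x,\ \chi(x),\ \chi(x)\otimes\zeta(x),\ \chi(x)\otimes\zeta(x)^{\otimes2},\ \dots\big),\tag{11}$$
and their inner product has the closed form
$$\langle\psi(x),\psi(x')\rangle=\langle\hat p_x,\hat p_{x'}\rangle_\nu+\frac{\langle\chi(x),\chi(x')\rangle}{1-\langle\zeta(x),\zeta(x')\rangle}.$$
On $\mathcal D_3$, compute $\hat\rho=\mathrm{Match}[\psi]$ and minimize $|\Psi(\vartheta)|$ over $\Theta$, where
$$\Psi(\vartheta)=\mathbb Q\tilde b+\mathbb P\{\hat\rho\,(U_\vartheta-\tilde b)\}.\tag{12}$$

**Algorithm 1.**

*Input:* the samples (1) and (2), the ML model, and the kernel $k$.

(a) On $\mathcal D_2$, compute $\tilde\theta$ from (9).

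(b) On $\mathcal D_2$, compute $(\tilde\rho,\tilde a)$ from (10).

(c) On $\mathcal D_3$, compute $\hat\rho$ and the minimizer of $|\Psi|$.

*Output:* the average $\hat\theta$ of the minimizers over the three cyclic rotations of the folds.

To estimate $\Sigma$, substitute $(\hat\theta,\hat\rho,\tilde b,\mathbb P,\mathbb Q)$ and $\{\mathbb P(\hat\rho\dot U_{\hat\theta})\}^{-1}$ into (6) on $\mathcal D_3$. The average over rotations is denoted by $\hat\Sigma$.

**Remark 1.** The features (11) allow us to split $\tilde b-b$ in (7) at the infeasible function $b_n=B_{\rho,a}$. The part $\tilde b-b_n$ may vanish slowly, but it lies in the span of the features, so matching removes it. The part $b_n-b$ is no larger than the prediction error. Balancing the possible errors of a nuisance estimate is the principle behind Hirshberg and Wager (2021) and Gu et al. (2026). Linearizing nonlinear functions by a geometric-series kernel is a device of Shalev-Shwartz, Shamir and Sridharan (2011). We apply these ideas to the unknown efficient weight.

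## 4. Asymptotic Theory

### 4.1. Asymptotic Properties of the Estimator in Section 3.1

We impose the following conditions on the populations.

**(C1)** The kernel $k$ is continuous, $k(y,y)\le1$, and $\mathcal H$ is dense in $L^2(\nu)$. Moreover, $\rho\in\mathcal H$ and $\min\rho>0$.

**(C2)** $\mathrm E_p\|p_X\|_\nu^2<\infty$, and $T$ is injective on $L^2(\nu)$.

**(C3)** Equation (4) has a bounded solution $a$.

**(C4)** The set $\Theta$ is compact, and $\theta$ is an interior point and the only zero of $\vartheta\mapsto\mathrm E_qU_\vartheta$. The function $U$ is bounded and continuously differentiable in $\vartheta$ with bounded derivative, and $A$ exists.

To measure prediction error, fix a norm $\|\cdot\|_\circ\ge\|\cdot\|_\nu$ on $\mathcal H$ in which the unit ball of $\mathcal H$ is totally bounded. The main example is $\|\cdot\|_\circ=\|\cdot\|_\nu$. For a deterministic sequence $\epsilon_n\to0$, we require the following.

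**(P1)** $\mathrm E_p\|\hat p_X\|_\nu^2=O_p(1)$.

**(P2)** $\sup_{f\in\mathcal H,\ \|f\|_\circ\le1}\|Sf\|_2+\|Sg\|_2+\|SF\|_2=O_p(\epsilon_n)$.

**(P3)** $\sup_{\|f\|_\nu\le1}\|Sf\|_2=o_p(1)$.

By the Cauchy–Schwarz inequality, all three follow from the integrated squared error bound
$$\mathrm E_p\|\hat p_X-p_X\|_\nu^2=O_p(\epsilon_n^2).\tag{13}$$
In the upper bounds we enlarge $\epsilon_n$ if necessary, so that $\epsilon_n\ge\bar n^{-1/4}$.

**Lemma 1.** *Assume (C1), (C2), (P1) and (P2).*

*(i) If $\psi$ is independent of the fold in use and $\mathrm E_p\|\psi\|^2=O_p(1)$, then $f_n=\mathrm{Match}[\psi]$ satisfies $\|f_n\|_{\mathcal H}=O_p(1)$ and $\|\mathbb Q\psi-\mathbb P(f_n\psi)\|=O_p(\bar n^{-1/2})$.*

*(ii) Let $f_n$ be any random element of $\mathcal H$ with $\|f_n\|_{\mathcal H}=O_p(1)$ and $\|\mathbb Q\hat p_X-\mathbb P(f_n\hat p_X)\|_\nu=O_p(\eta_n)$, where $\bar n^{-1/2}\le\eta_n\to0$. Then $\Delta=f_n-\rho$ satisfies*
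$$\|T\Delta\|_2^2\le O_p(1)\big(\eta_n\|\Delta\|_\circ+\epsilon_n^2\|\Delta\|_\circ^2\big).\tag{14}$$
*Furthermore, $\|\Delta\|_\circ$, $\|\Delta\|_\infty$ and $\langle\Delta,h\rangle_{\mathcal H}$ are $o_p(1)$ for each fixed $h\in\mathcal H$.*

**Theorem 1.** *Under (C1)–(C4), (P1) and (P2), $\|\check\rho-\rho\|_\infty=o_p(1)$ and $\tilde\theta-\theta=O_p(\epsilon_n)$.*

### 4.2. Asymptotic Properties of the Estimator in Section 3.2

**Theorem 2.** *Assume (C1)–(C4), (P1)–(P3) and $\epsilon_n^2\log\bar n\to0$. Let $\tilde\theta$ be any estimator with $\tilde\theta-\theta=O_p(\epsilon_n)$. Then*
$$\|\tilde\rho-\rho\|_{\mathcal H}+\|\tilde a-a\|_\nu=o_p(1).\tag{15}$$

The next lemma shows why consistency without a rate is enough.

**Lemma 2.** *Assume (C1), (C3), (C4), (P1) and (15), and let $\psi$ be given by (11). Then $\mathrm E_p\|\psi\|^2=O_p(1)$. With probability tending to one, each coordinate $i\le d$ has representations*
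$$\tilde b_i=\langle\tilde\beta_i,\psi\rangle,\qquad b_{n,i}=\langle\beta_i,\psi\rangle,$$
*in which $\|\beta_i\|=O_p(1)$ and $\|\tilde\beta_i-\beta_i\|=o_p(1)$.*

### 4.3. Asymptotic Properties of the Estimator in Section 3.3

We measure ill-posedness by a conditional stability inequality, as in Cheng and Yamamoto (2000).

**(S$_\kappa$)** There is $C<\infty$ such that $\|f\|_\circ\le C\|Tf\|_2^\kappa\|f\|_{\mathcal H}^{1-\kappa}$ for all $f\in\mathcal H$.

For $\kappa=0$ this always holds. Our main result is the following.

**Theorem 3.** *Assume (C1)–(C4) and (P1)–(P3). Suppose that either*

*(i) $\epsilon_n=O(\bar n^{-1/4})$, or*

*(ii) (S$_\kappa$) holds for some $\kappa\in(0,1)$ and $\epsilon_n=o(\bar n^{-(1-\kappa)/(4-2\kappa)})$.*

*Then $\hat\theta$ satisfies (5). Hence $\bar n^{1/2}(\hat\theta-\theta)\to N(0,\Sigma)$ in distribution, and $\hat\Sigma\to\Sigma$ in probability. If $o$ is replaced by $O$ in (ii), then $\hat\theta-\theta=O_p(\bar n^{-1/2})$.*

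*Condition (P3) may be omitted if step (b) is replaced by any estimators that are independent of $\mathcal D_3$ and satisfy (15).*

Algorithm 1 uses neither $\kappa$ nor $\epsilon_n$, and it needs no bound on the norms of $\rho$ and $a$.

**Remark 2.** Let $Y$ be uniform on the circle under $\mathcal P$, and let $\mathcal H$ be the periodic Sobolev space of order $m>1/2$. Suppose that some unknown function $W$ of $X$ equals $Y$ plus independent noise, whose Fourier coefficients have modulus at least $c(1+|j|)^{-\tau}$. Then
$$\|Tf\|_2^2\ge\|\mathrm E_p\{f(Y)\mid W\}\|_2^2\ge c^2\sum_j(1+|j|)^{-2\tau}|f_j|^2.$$
Hölder's inequality gives (S$_\kappa$) with $\|\cdot\|_\circ=\|\cdot\|_\nu$ and $\kappa=m/(m+\tau)$. The threshold in Theorem 3 becomes $\bar n^{-\tau/(4\tau+2m)}$. For Laplace noise $\tau=2$, and this is $\bar n^{-1/6}$ when $m=2$ and $\bar n^{-1/8}$ when $m=4$.

LMZ assume accuracy for one bounded function at a time, which allows models without a density, such as the Nadaraya–Watson estimator. Binning brings such models within Theorem 3.

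**Corollary 1.** *Let $\mathcal Y=[0,1]$, let $\nu$ be Lebesgue measure, and let $\mathcal H$ be the Sobolev space of integer order $m\ge1$. Assume (C1)–(C4), that $U_\theta$ has a bounded derivative in $y$, and that*
$$\mathrm E_p\{p_X(t)-p_X(y)\}^2\le C|t-y|.\tag{16}$$
*Let $\hat{\mathrm E}_p(\cdot\mid x)$ be the expectation under any predicted probability distribution such that*
$$\|\hat{\mathrm E}_p\{f(Y)\mid\cdot\}-Tf\|_2=O_p(\epsilon_n)\quad\text{for each fixed bounded measurable }f.\tag{17}$$
*Take $\hat p_x$ to be its dyadic histogram, with a number of bins of order $\epsilon_n^{-2}$ in steps (a) and (c), and of order $\epsilon_n^{-1}$ in criterion (10). Compute $\tilde b$ with the finer histogram. Then $\hat\theta$ is efficient in each of the following cases:*

*(i) $\epsilon_n=\bar n^{-1/4}$;*

*(ii) (S$_\kappa$) holds for $\|\cdot\|_\circ=\|\cdot\|_\nu$ and some $\kappa\in(0,1)$, and $\epsilon_n=\bar n^{-c}$ with $(1-\kappa')/(4-2\kappa')<c\le1/4$, where $\kappa'=\kappa\{1-1/(2m)\}$.*

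The kernel $u(t,y)$ of LMZ is a constant multiple of $\rho(t)v(t,y)$, where $v(t,y)=\mathrm E_p\{p_X(t)p_X(y)/Tg(X)\}$. Their conditions make $v$ bounded and Lipschitz. This gives the moment condition in (C2). It also gives (16), whose left side is at most $C\{v(t,t)+v(y,y)-2v(t,y)\}$.

Case (i) therefore covers the setting of their Theorem 4, with three provisos. The outcome densities are bounded away from zero, as in their proofs. The standard condition (C4) holds. The predictions are probability distributions fitted on a separate fold.

### 4.4. Necessity of the Prediction Rate

We now show that Theorem 3 cannot be improved, even for $\theta=\mathrm E_q(Y)$ with $X,Y\in[0,1]$ and $N=2n$. Fix $m>1/2$ and $\tau\in(1,\infty]$, and set $\kappa=m/(m+\tau)$. Every $\kappa\in[0,1)$ arises in this way.

Let $\nu$ be Lebesgue measure and let $e_0=1,e_1,e_2,\dots$ be the orthonormal cosine basis. Take $\|\cdot\|_\circ=\|\cdot\|_\nu$ and $\|f\|_{\mathcal H}^2=C_m\sum_j(1+j)^{2m}\langle f,e_j\rangle_\nu^2$, with $C_m$ chosen so that $k(y,y)\le1$.

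A *scenario* consists of populations $(\mathcal P,\mathcal Q)$ that do not depend on $n$ and satisfy (C1)–(C4) and (S$_\kappa$), together with nonrandom conditional densities $\hat p^{(n)}$ such that
$$\sup_{x,y}|\hat p^{(n)}_x(y)-p_x(y)|\le\epsilon_n .$$
This requirement is stronger than both (13) and (17). An *estimator* $\bar\theta_n$ is any jointly measurable function of the data and $\hat p^{(n)}$.

**Theorem 4.** *Let $0<\epsilon_n\to0$ satisfy $\limsup_n n^{(1-\kappa)/(4-2\kappa)}\epsilon_n=\infty$.*

*(i) For every estimator there is a scenario in which $n^{1/2}(\bar\theta_n-\theta)$ is not bounded in probability.*

*(ii) For each $K\ge1$ there are a known bounded function $s$ and a family of scenarios with the following properties. Throughout the family, $\mathrm E_p\{s(X)\mid Y\}=Y$, and the efficiency bound for the variance of $n^{1/2}(\bar\theta_n-\theta)$ is at most $400$. Yet for every estimator, some member of the family has*
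$$\limsup_n\Pr\big(n^{1/2}|\bar\theta_n-\theta|\ge K\big)\ge1/3.$$

*When $\kappa=0$, the scenarios can be chosen so that $\rho(y)$ and $p_x(y)$ have bounded derivatives in $y$ of every order.*

In part (ii), the target average of $s(X)$ is unbiased and asymptotically normal at the root-$n$ rate. An efficient estimator would have limiting probability at most $400/K^2$, so taking $K=40$ rules out efficiency. The prediction rate is thus needed for efficiency itself, even where root-$n$ consistency is free.

Treating a black box through its error alone follows Balakrishnan, Kennedy and Wasserman (2023). The proof hides a function by random signs and extracts one fixed unfavorable distribution, in the tradition of Ritov and Bickel (1990) and Robins and Ritov (1997).

**Remark 3.** When $\kappa=0$, the same construction shows that no estimator of $\rho$ attains a prescribed rate in every scenario, however fast $\epsilon_n$ decreases. The argument is at the end of Section S.8.

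## 5. Discussion on Discrete $Y$

Suppose that $\mathcal Y$ is finite, $k(y,y')=\mathbb I(y=y')$, and (C1), (C2) and (C4) hold. The linear system (4) is then nonsingular, by the injectivity shown in Section S.4, so (C3) is automatic. Also $\|f\|_\circ\le C\|Tf\|_2$.

Replace step (b) by $\tilde\rho=\check\rho$ and the solution $\tilde a$ of
$$\mathbb P\{\varphi\otimes(U_{\tilde\theta}-B_{\tilde\rho,\alpha})\}=0.$$
If $\mathrm E_p\|\hat p_X-p_X\|_\nu^2=o_p(1)$, then (13) holds for some $\epsilon_n\to0$. The coefficients of this finite linear system converge to their population values, which gives (15).

Inequality (14) now yields $\|T(\hat\rho-\rho)\|_2=O_p(\bar n^{-1/2})$. By (S.6) below, $\hat\theta$ is efficient with no rate requirement at all. This agrees with the classical theory of optimal instruments (Newey, 1990). Theorem 4(ii) shows that the classical principle fails for a continuous outcome.

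## 6. Conclusion

Efficient inference under label shift requires prediction error of order $n^{-1/4}$ in the worst case. Under stability of order $\kappa$, the threshold is $n^{-(1-\kappa)/(4-2\kappa)}$. One estimator reaches all of these exponents, with no smoothness assumption in the covariates.

Some questions remain. For $\kappa>0$ and errors exactly of the threshold order, we prove root-$n$ consistency but not efficiency. We do not know whether the loss from $\kappa$ to $\kappa'$ in Corollary 1(ii) is necessary. The upper bounds are pointwise in $(\mathcal P,\mathcal Q)$, as in LMZ. Finally, criterion (10) is quadratic in $\alpha$ but not convex in $f$, and we have not studied it numerically.

# Supplementary Material

Throughout, $C$ denotes a finite constant that may depend on the populations but not on $n$.

## S.1. Preliminary Facts

Let $V$ be a Hilbert-space-valued function that is independent of the fold in use. A conditional variance calculation gives
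$$\|(\mathbb P-\mathrm E_p)V\|+\sup_{\|f\|_{\mathcal H}\le1}\|(\mathbb P-\mathrm E_p)(fV)\|=O_p(\bar n^{-1/2})\,(\mathrm E_p\|V\|^2)^{1/2}.\tag{S.1}$$
For the supremum, apply the calculation to $\varphi(Y)\otimes V$ and use $f(y)=\langle f,\varphi(y)\rangle_{\mathcal H}$ and $\|\varphi\|\le1$.

If $V$ depends only on $x$, then $\mathrm E_qV=\mathrm E_p(\rho V)$. Since $\rho$ is bounded,
$$\|\mathbb QV-\mathbb P(\rho V)\|=O_p(\bar n^{-1/2})\,(\mathrm E_p\|V\|^2)^{1/2}.\tag{S.2}$$

Next, $b$ is bounded, $\hat Tg\ge\min g>0$, and $\hat TF/\hat Tg-b=(SF-b\,Sg)/\hat Tg$. Together with (C4), this gives the pointwise bound
$$|b_n-b|\le C\big(|\tilde\theta-\theta|+|SF|+|Sg|\big).\tag{S.3}$$

**Lemma S.1.** *Assume (C4). Let $\Psi_n(\vartheta)=\mathbb P(f_nU_\vartheta)+D_n$, where $\|f_n-\rho\|_\infty=o_p(1)$ and $D_n=o_p(1)$. Any minimizer $\vartheta_n$ of $|\Psi_n|$ over $\Theta$ satisfies $\vartheta_n-\theta=-\{A+o_p(1)\}\Psi_n(\theta)$ with probability tending to one.*

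*Proof.* By the uniform law of large numbers, $\Psi_n$ and $\dot\Psi_n$ converge uniformly in probability to $\mathrm E_qU_\vartheta$ and $\mathrm E_q\dot U_\vartheta$. Uniqueness of the zero gives $\vartheta_n\to\theta$ in probability. With probability tending to one, $\vartheta_n$ is interior and $\dot\Psi_n(\vartheta_n)$ is invertible. The first-order condition $\dot\Psi_n^{\mathrm T}\Psi_n=0$ then forces $\Psi_n(\vartheta_n)=0$. A mean value expansion completes the proof. ∎

## S.2. Proof of Lemma 1

By (S.2), the criterion (8) is $O_p(1)$ at $f=\rho$. It is no larger at the minimizer, which proves (i).

For (ii), note that $\|\Delta\|_{\mathcal H}=O_p(1)$. The hypothesis and (S.2) give $\|\mathbb P(\Delta\hat p_X)\|_\nu=O_p(\eta_n)$. By (S.1), also $\|\mathrm E_p\{\Delta(Y)\hat p_X\}\|_\nu=O_p(\eta_n)$. Taking the inner product with $\Delta$ in $L^2(\nu)$ yields
$$|\mathrm E_p(T\Delta\cdot\hat T\Delta)|\le O_p(\eta_n)\|\Delta\|_\circ.$$
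Since $T\Delta=\hat T\Delta-S\Delta$, condition (P2) gives
$$\|T\Delta\|_2^2\le O_p(\eta_n)\|\Delta\|_\circ+O_p(\epsilon_n)\|T\Delta\|_2\|\Delta\|_\circ.$$
This implies (14). As $\|\Delta\|_\circ\le C\|\Delta\|_{\mathcal H}$, we obtain $\|T\Delta\|_2=o_p(1)$.

Now let $(f_j)$ be a bounded deterministic sequence in $\mathcal H$ with $\|Tf_j\|_2\to0$. Any weak limit point $f$ satisfies $Tf=0$. It vanishes identically, by (C2), continuity and the full support of $\nu$. Thus $f_j\to0$ weakly.

The unit ball of $\mathcal H$ is totally bounded in $\|\cdot\|_\circ$ by assumption, and in $\|\cdot\|_\infty$ by the Arzelà–Ascoli theorem. Hence $f_j\to0$ in both norms. It follows that, for each $M$ and $h$,
$$\lim_{\delta\downarrow0}\ \sup\big\{\|f\|_\circ+\|f\|_\infty+|\langle f,h\rangle_{\mathcal H}|:\ \|f\|_{\mathcal H}\le M,\ \|Tf\|_2\le\delta\big\}=0.$$
Applying this to $\Delta$ proves the remaining claims. ∎

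## S.3. Proof of Theorem 1

Let $\Delta=\check\rho-\rho$. Lemma 1 with $\eta_n=\bar n^{-1/2}$ gives $\|\Delta\|_\infty=o_p(1)$ and $\|T\Delta\|_2=o_p(\bar n^{-1/4}+\epsilon_n)$. By (4), $\mathrm E_p(\Delta U_\theta)=\mathrm E_p(b\,T\Delta)$. Therefore (S.1) gives
$$\mathbb P(\check\rho U_\theta)=\mathbb P(\rho U_\theta)+(\mathbb P-\mathrm E_p)(\Delta U_\theta)+\mathrm E_p(b\,T\Delta)=O_p(\epsilon_n).$$
The result follows from Lemma S.1 with $D_n=0$. ∎

## S.4. Proof of Theorem 2

We first evaluate (10) at $(\rho,a)$. The first norm in the brackets is $O_p(\bar n^{-1/2})$ by (S.2). Equation (4) gives $\mathrm E_p\{\varphi\otimes(U_\theta-b)\}=0$. By (S.1), (S.3) and Markov's inequality, the second norm is at most
$$O_p(\bar n^{-1/2})+C|\tilde\theta-\theta|+C\,\mathbb P(|SF|+|Sg|)=O_p(\epsilon_n).$$
Since $\epsilon_n^2\log\bar n\to0$, near-minimality gives
$$\|\tilde\rho\|_{\mathcal H}^2+\|\tilde a\|_\nu^2\le\|\rho\|_{\mathcal H}^2+\|a\|_\nu^2+o_p(1).\tag{S.4}$$
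It also shows that both bracketed norms at $(\tilde\rho,\tilde a)$ are $O_p\{(\log\bar n)^{-1/2}\}$. By Lemma 1(ii), $\|\tilde\rho-\rho\|_\infty=o_p(1)$ and $\langle\tilde\rho-\rho,\rho\rangle_{\mathcal H}=o_p(1)$.

With probability tending to one,
$$|B_{\tilde\rho,\tilde a}(x)-B_{\rho,\tilde a}(x)|\le C\|\tilde\rho-\rho\|_\infty\big(1+\|\tilde a\|_\nu\|\hat p_x\|_\nu\big).$$
The $\mathbb P$-average of the right side is $o_p(1)$. Moreover, $B_{\rho,\tilde a}-B_{\rho,a}=\hat T(\tilde a-a)/\hat Tg$. Comparing the second bracketed term at $(\tilde\rho,\tilde a)$ and at $(\rho,a)$, we find that each coordinate $\alpha_n$ of $\tilde a-a$ satisfies
$$\|\mathbb P(\varphi\,\hat T\alpha_n/\hat Tg)\|_{\mathcal H}=o_p(1),\qquad\|\alpha_n\|_\nu=O_p(1).$$

By (S.1) applied to $\varphi\otimes\hat p_X/\hat Tg$, we may replace $\mathbb P$ by $\mathrm E_p$. Conditions (P2) and (P3) give
$$\mathrm E_p\Big|\frac{\hat T\alpha_n}{\hat Tg}-\frac{T\alpha_n}{Tg}\Big|\le C\big(\|S\alpha_n\|_2+\|T\alpha_n\|_2\|Sg\|_2\big)=o_p(1).$$
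Hence $\|\mathcal I\alpha_n\|_{\mathcal H}=o_p(1)$ for the bounded operator $\mathcal I\alpha=\mathrm E_p(\varphi\,T\alpha/Tg)$.

This operator is injective. If $\mathcal I\alpha=0$, then $\mathrm E_p(Tf\cdot T\alpha/Tg)=0$ for all $f\in\mathcal H$, and by density for $f=\alpha$. Thus $T\alpha=0$ and $\alpha=0$.

The adjoint of $\mathcal I$ therefore has dense range in $L^2(\nu)$. Approximating each coordinate of $a$ from this range gives $\langle\tilde a-a,a\rangle_\nu=o_p(1)$. Finally, by (S.4),
$$\|\tilde\rho-\rho\|_{\mathcal H}^2+\|\tilde a-a\|_\nu^2\le-2\langle\tilde\rho-\rho,\rho\rangle_{\mathcal H}-2\langle\tilde a-a,a\rangle_\nu+o_p(1)=o_p(1).\qquad∎$$

## S.5. Proof of Lemma 2

By (15), $\tilde c\to\min g>0$ in probability. Since $\|\zeta\|^2\le1/2$,
$$\|\psi(x)\|^2\le\|\hat p_x\|_\nu^2+2\|\chi(x)\|^2\le(1+C\tilde c^{-2})\|\hat p_x\|_\nu^2.$$
The first claim follows from (P1).

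Write $G_f(y)=\langle\Gamma_f,\varphi_2(y)\rangle$, where $\Gamma_f=(\pi f,(1-\pi)f\otimes f)$. Put $\lambda=2(\Gamma_{\tilde\rho}-\Gamma_\rho)/\tilde c$. Then $\|\lambda\|=o_p(1)$ and $\langle\lambda,\zeta\rangle=1-\hat Tg/\hat TG_{\tilde\rho}$. On the event $\|\lambda\|\le1/2$,
$$\frac{\hat TG_{\tilde\rho}}{\hat Tg}=\sum_{j\ge0}\langle\lambda,\zeta\rangle^j=\sum_{j\ge0}\langle\lambda^{\otimes j},\zeta^{\otimes j}\rangle.$$

Let $\iota_i$ be the $i$th unit vector of $\mathbb R^d$. Define $\mu_i=(a_i,(1-\pi)\rho^2\iota_i)$ and $\tilde\mu_i=(\tilde a_i,(1-\pi)\tilde\rho^2\iota_i)$ in $L^2(\nu)^{1+d}$. Then $\tilde b_i=\langle\tilde\mu_i,\chi\rangle$ and $b_{n,i}=\langle\mu_i,\chi\rangle\,\hat TG_{\tilde\rho}/\hat Tg$. We may therefore take
$$\tilde\beta_i=(0,\tilde\mu_i,0,0,\dots),\qquad\beta_i=(0,\mu_i,\mu_i\otimes\lambda,\mu_i\otimes\lambda^{\otimes2},\dots).$$
These satisfy $\|\beta_i\|^2\le2\|\mu_i\|^2$ and
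$$\|\tilde\beta_i-\beta_i\|^2=\|\tilde\mu_i-\mu_i\|^2+\frac{\|\mu_i\|^2\|\lambda\|^2}{1-\|\lambda\|^2}=o_p(1).\qquad∎$$

## S.6. Proof of Theorem 3

Fix one rotation of the folds. In all cases $\epsilon_n$ decays polynomially, so Theorems 1 and 2 apply. Condition (P3) is used only here, to obtain (15). By (S.3),
$$\|b_n-b\|_2=O_p(\epsilon_n).\tag{S.5}$$
The functions $\psi$, $\tilde b$ and $b_n$ are independent of $\mathcal D_3$. The first component of $\psi$ is $\hat p_x$, so both parts of Lemma 1 apply to $\hat\rho$, with $\eta_n=\bar n^{-1/2}$. Put $\Delta=\hat\rho-\rho$ and $t=\|T\Delta\|_2$.

*Step 1: removing the error of $\tilde b$.* Let $D=\mathbb Q\psi-\mathbb P(\hat\rho\psi)$, so that $\|D\|=O_p(\bar n^{-1/2})$. By Lemma 2, replacing $\tilde b$ by $b_n$ changes the $i$th coordinate of (12) by $\langle\beta_i-\tilde\beta_i,D\rangle=o_p(\bar n^{-1/2})$. Since $\mathrm E_p\{\Delta(U_\theta-b)\}=0$, we obtain
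$$\Psi(\theta)=\mathbb Qb+\mathbb P\{\rho(U_\theta-b)\}+R_1+R_2-R_3-R_4+o_p(\bar n^{-1/2}),$$
where
$$\begin{aligned}R_1&=\mathbb Q(b_n-b)-\mathbb P\{\rho(b_n-b)\},&R_2&=(\mathbb P-\mathrm E_p)\{\Delta(U_\theta-b)\},\\R_3&=(\mathbb P-\mathrm E_p)\{\Delta(b_n-b)\},&R_4&=\mathrm E_p\{T\Delta\cdot(b_n-b)\}.\end{aligned}$$

*Step 2: the remainders.* By (S.1), (S.2) and (S.5), both $R_1$ and $R_3$ are $O_p(\bar n^{-1/2}\epsilon_n)$. The Cauchy–Schwarz inequality gives $|R_4|\le O_p(\epsilon_n)\,t$.

For $R_2$, let $V$ be a coordinate of $U_\theta-b$, and put $\Xi=\bar n^{1/2}(\mathbb P-\mathrm E_p)(V\varphi)$. Let $\Pi_r$ project onto the first $r$ elements of an orthonormal basis of $\mathcal H$. Then
$$|\langle\Delta,\Xi\rangle_{\mathcal H}|\le\|\Pi_r\Delta\|_{\mathcal H}\|\Xi\|_{\mathcal H}+\|\Delta\|_{\mathcal H}\|(I-\Pi_r)\Xi\|_{\mathcal H}.$$
For fixed $r$, the first term is $o_p(1)$ by Lemma 1(ii). For the second,
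$$\mathrm E\|(I-\Pi_r)\Xi\|_{\mathcal H}^2\le C\,\mathrm E_p\|(I-\Pi_r)\varphi(Y)\|_{\mathcal H}^2.$$
The right side does not depend on $n$ and tends to zero as $r\to\infty$. Thus $R_2=o_p(\bar n^{-1/2})$, and
$$\Psi(\theta)=\mathbb Qb+\mathbb P\{\rho(U_\theta-b)\}+o_p(\bar n^{-1/2})+O_p(\epsilon_n)\,t.\tag{S.6}$$

*Step 3: bounding $\epsilon_nt$.* In case (i), (14) and $\|\Delta\|_\circ=o_p(1)$ give $t=o_p(\bar n^{-1/4})$. Hence $\epsilon_nt=o_p(\bar n^{-1/2})$.

In case (ii), $\|\Delta\|_\circ\le O_p(1)t^\kappa$, so (14) becomes
$$t^2\le O_p(1)\big(\bar n^{-1/2}t^\kappa+\epsilon_n^2t^{2\kappa}\big).$$
One of the two resulting terms on the right is at least $t^2/2$. Therefore
$$t=O_p\big(\bar n^{-1/(4-2\kappa)}+\epsilon_n^{1/(1-\kappa)}\big)=O_p\big(\bar n^{-1/(4-2\kappa)}\big).$$
The exponents $1/(4-2\kappa)$ and $(1-\kappa)/(4-2\kappa)$ sum to $1/2$. So $\epsilon_nt=o_p(\bar n^{-1/2})$ in case (ii), and $\epsilon_nt=O_p(\bar n^{-1/2})$ in the boundary case.

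*Step 4: conclusion.* The vector $\mathbb Q\tilde b-\mathbb P(\hat\rho\tilde b)$ has coordinates $\langle\tilde\beta_i,D\rangle=o_p(1)$, so Lemma S.1 applies to (12). We combine it with (S.6) and average over the three rotations. This gives (5) in cases (i) and (ii), and root-$\bar n$ consistency in the boundary case. Normality follows from the central limit theorem, since $\mathrm E_qb=\mathrm E_qU_\theta=0$.

Lemma 2 and (S.5) give $\|\tilde b-b\|_2=o_p(1)$. By independence and Markov's inequality, $(\mathbb P+\mathbb Q)|\tilde b-b|^2=o_p(1)$. Together with $\|\Delta\|_\infty=o_p(1)$, (C4) and the law of large numbers, this proves $\hat\Sigma\to\Sigma$ in probability. ∎

## S.7. Proof of Corollary 1

Write $S_0f=\hat{\mathrm E}_p\{f(Y)\mid\cdot\}-Tf$. We first make (17) uniform.

**Lemma S.2.** *Under (17), if finitely many nonrandom measurable functions $f_{nj}$ satisfy $\sum_j|f_{nj}|\le C$ for each $n$, then $\sum_j\|S_0f_{nj}\|_2^2=O_p(\epsilon_n^2)$.*

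*Proof.* We may take $C=1$. Fix $\delta>0$, and consider the sets
$$\{f:\Pr(\|S_0f\|_2>M\epsilon_n)\le\delta\text{ for all }n\},\qquad M=1,2,\dots$$
They cover the Banach space of bounded measurable functions. They are closed, by $\|S_0f\|_2\le2\|f\|_\infty$ and Fatou's lemma. By Baire's theorem, one of them contains a closed ball, with center $f_0$ and radius $r$, say. Writing $2rf=(f_0+rf)-(f_0-rf)$, we obtain $M'$ such that
$$\Pr(\|S_0f\|_2>M'\epsilon_n)\le2\delta\quad\text{for all }n\text{ and all }\|f\|_\infty\le1.$$

Let $\xi_j$ be independent random signs, and put $W=\|S_0\sum_j\xi_jf_{nj}\|_2^2$. The last display gives $\Pr(W>M'^2\epsilon_n^2)\le2\delta$. Given the ML model, $W$ has mean $\bar W=\sum_j\|S_0f_{nj}\|_2^2$ and second moment at most $3\bar W^2$. By the Paley–Zygmund inequality, $W\ge\bar W/2$ with conditional probability at least $1/12$. Hence $\Pr(\bar W>2M'^2\epsilon_n^2)\le24\delta$. ∎

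Let $\Pi_L$ average over the $2^L$ dyadic bins. By (16) and Jensen's inequality, $\mathrm E_p\|(I-\Pi_L)p_X\|_\nu^2\le C2^{-L}$. Also,
$$\|\hat p_x-\Pi_Lp_x\|_\nu^2=2^L\sum_B\{S_0\mathbb I_B(x)\}^2,$$
where the sum is over bins. Lemma S.2 then gives
$$\mathrm E_p\|\hat p_X-p_X\|_\nu^2=O_p(2^L\epsilon_n^2+2^{-L}).\tag{S.7}$$

*The fine histogram.* For $2^L\asymp\epsilon_n^{-2}$, (S.7) gives (P1). Fix $\gamma\in(1/2,1)$, let $h_{lj}$ be the orthonormal Haar functions, and define
$$\|f\|_\circ^2=\langle f,1\rangle_\nu^2+\sum_{l\ge0}4^{l\gamma}\sum_j\langle f,h_{lj}\rangle_\nu^2.$$
By Poincaré's inequality, the inner sum is at most $\min(\|f\|_\nu^2,4^{-l}\|f'\|_\nu^2)$. We split the outer sum where these bounds cross and then apply Sobolev interpolation:
$$\|f\|_\circ\le C\|f\|_\nu^{1-\gamma}\|f\|_{H^1}^\gamma\le C\|f\|_\nu^{1-\gamma/m}\|f\|_{\mathcal H}^{\gamma/m}.\tag{S.8}$$
In particular, the unit ball of $\mathcal H$ is totally bounded in $\|\cdot\|_\circ$.

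For a function $f(y,x)$, we have
$$Sf(x)=S_0\{\Pi_Lf(\cdot,x)\}(x)-\langle f(\cdot,x),(I-\Pi_L)p_x\rangle_\nu.\tag{S.9}$$
The second term has $L^2(\mathcal P)$ norm at most $C\epsilon_n\sup_x\|f(\cdot,x)\|_\nu$. Since $S_01=0$, the first is bounded by $\|f(\cdot,x)\|_\circ R(x)$, where
$$R^2=\sum_{l<L}\sum_j\{S_0(2^{-l\gamma}h_{lj})\}^2.$$
As $\sum_{l,j}2^{-l\gamma}|h_{lj}|\le\sum_l2^{-l(\gamma-1/2)}<\infty$, Lemma S.2 gives $\|R\|_2=O_p(\epsilon_n)$.

This bounds the supremum in (P2). It also handles $g$ and $\rho^2U_\theta$, whose $H^1$ norms in $y$ are bounded uniformly in $x$. For the bounded function $a$, apply Lemma S.2 to each coordinate of $\Pi_La$ in (S.9). Thus (P2) holds, and Theorem 1 gives $\tilde\theta-\theta=O_p(\epsilon_n)$.

*The coarse histogram.* For $2^L\asymp\epsilon_n^{-1}$, (S.7) gives (13) with rate $\epsilon_n^{1/2}$. Theorem 2, applied with this rate, yields (15).

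Case (i) now follows from the last statement of Theorem 3. In case (ii), (S.8) gives stability in $\|\cdot\|_\circ$ of order $\kappa(1-\gamma/m)$. Theorem 3(ii) then applies once $\gamma$ is close enough to $1/2$. ∎

## S.8. Proof of Theorem 4

Inner products of functions of $y$ are taken in $L^2(\nu)$. For part (i), set $\sigma_*=0$ and $K_l=l$. For part (ii), set $\sigma_*=1/(8K)$ and $K_l=K$.

*Step 1: sequences.* Put $\sigma_1=1/8$. We choose positive $\sigma_j$ with $\sum_{j\ge2}\sigma_j\le1/8$, increasing sample sizes $n_l$, and increasing indices $j_l\ge2$. With
$$\delta_{j_l}=2^{-l}\sigma_{j_l}^2,\qquad\bar r_l=2^{-l-4}j_l^{-m},$$
we require
$$\sqrt2\,\sigma_{j_l}\le\epsilon_{n_l},\qquad n_l^{1/2}\bar r_l\delta_{j_l}\ge K_l.\tag{S.10}$$

The hypothesis says that $n^{1/2}\epsilon_n^{2+m/\tau}$ is unbounded. If $\tau<\infty$, take $\sigma_j=c_\tau j^{-\tau}$ for $j\ge2$, with $c_\tau$ small. Let $j(n)$ be the least $j\ge2$ with $\sqrt2\sigma_j\le\epsilon_n$. Then $\sigma_{j(n)}^2j(n)^{-m}\asymp\epsilon_n^{2+m/\tau}$, so (S.10) holds along a subsequence with $j_l=j(n_l)$.

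If $\tau=\infty$, take $j_l=l+1$ and $\sigma_{l+1}=\epsilon_{n_l}/\sqrt2$. Choose $n_l$ so that $\epsilon_{n_l}\le2^{-l-3}$ and the second inequality in (S.10) holds.

Set $\delta_j=0$ for all other $j$, and $r_l=K_l/(n_l^{1/2}\delta_{j_l})\le\bar r_l$.

*Step 2: the populations.* Define
$$\phi_*(y)=y-\tfrac12,\qquad\phi_1=\phi_*+\sum_{j\ge2}\delta_je_j,\qquad\phi_j=e_j\quad(j\ge2).$$
These functions integrate to zero, and $|\phi_1|\le1$. Under $\mathcal P$, let $Z=(Z_*,Z_1,Z_2,\dots)$ consist of independent uniform signs, and let $Y$ have conditional density
$$p_z(y)=1+\sum_{j\in\{*,1,2,\dots\}}\sigma_j\phi_j(y)z_j\in[\tfrac12,\tfrac32].$$
Then $Y$ is uniform, and
$$\mathrm E_p(Z_j\mid Y)=\sigma_j\phi_j(Y),\qquad Tf=\langle f,1\rangle+\sum_j\sigma_j\langle f,\phi_j\rangle z_j.$$

Direct integration gives $|\langle e_1,\phi_1\rangle|=|\langle e_1,\phi_*\rangle|>1/4$. For $j\ge2$, put
$$v_j=e_j-\frac{\langle e_j,\phi_1\rangle}{\langle e_1,\phi_1\rangle}e_1.$$
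The coefficient of $e_1$ is at most $4$ in modulus, and
$$\|v_j\|_\infty\le8,\qquad\langle v_j,\phi_*\rangle=-\delta_j,\qquad Tv_j=\sigma_jz_j-\sigma_*\delta_jz_*.\tag{S.11}$$

For a sign sequence $\omega$, let $\rho=1+\sum_l\omega_lr_lv_{j_l}$. This function integrates to one, takes values in $[1/2,3/2]$, and belongs to $\mathcal H$. By (S.11), the parameter and the target density of $Z$ relative to uniform signs are
$$\theta=\tfrac12-\sum_l\omega_lK_ln_l^{-1/2},\qquad T\rho=1+\sum_l\omega_lr_l\sigma_{j_l}z_{j_l}+\sigma_*(\theta-\tfrac12)z_*.\tag{S.12}$$

The covariate $X$ records $Z_*$ and every $Z_j$ with $j\notin\{j_l\}$. In place of $Z_{j_l}$, it records the pair $(I_l,\xi_l(I_l)Z_{j_l})$. Here $I_l$ is uniform on $\{1,\dots,ln_l^2\}$ and independent of everything else, and $\xi_l$ is a fixed sign function unknown to the analyst.

Given $\xi=(\xi_l)$, the vector $Z$ is a function of $X$, and $p_x=p_z$. The coordinates of $X$ are independent and uniform on finite sets under $\mathcal P$. Reading them as digits identifies $X$ with a point of $[0,1]$, up to a null set.

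At $n=n_l$, let $\hat p^{(n)}_x=p_z-\sigma_{j_l}e_{j_l}z_{j_l}$. At other $n$, let $\hat p^{(n)}=p$. These are conditional densities, and (S.10) gives the required accuracy. When $\tau=\infty$, the sequences $\sigma_j$, $\delta_j$ and $r_l$ decay at least geometrically, which gives the stated smoothness.

*Step 3: the regularity conditions.* Conditions (C1) and (C4) hold with $U_\vartheta=y-\vartheta$ and $\Theta=[0,1]$. For $f=\sum_jf_je_j$, let $f_+=\sum_{j\ge2}f_je_j$. Then
$$f_0^2+\sum_{j\ge2}\sigma_j^2f_j^2\le\|Tf\|_2^2,\qquad|f_1|\le32\|Tf\|_2+4\|f_+\|_\nu.$$
Since $p_z$ is bounded, this proves (C2). If $\tau<\infty$, Hölder's inequality gives $\|f_+\|_\nu\le C\|Tf\|_2^\kappa\|f\|_{\mathcal H}^{1-\kappa}$. As $\|Tf\|_2\le\|f\|_{\mathcal H}$, condition (S$_\kappa$) follows.

For (C3), start from
$$b_0=\tfrac12-\theta+\frac{z_1}{\sigma_1}-\sum_{j\ge2}\frac{\delta_j}{\sigma_j}z_j.$$
It satisfies $\mathrm E_p(b_0\mid Y)=Y-\theta$ and $|b_0|\le9$. Let $w=1/Tg$, and let $\mathcal R$ be the closure of the range of $T$ in $L^2(\mathcal P)$. The weight $w$ is bounded above and away from zero. By the Riesz representation theorem, there is $h\in\mathcal R$ with
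$$\mathrm E_p(wh\,Tf)=\mathrm E_p(b_0Tf)=\langle y-\theta,f\rangle\quad\text{for all }f\in L^2(\nu).\tag{S.13}$$
Thus $wh$ solves (4). It remains to write $h=TF$ for a bounded function $F$ of $y$, since $a=F-\rho^2(y-\theta)/2$ is then bounded.

Expand $h=h_0+\sum_jh_jz_j$, and fix $j\ge2$. Taking $f=v_j$ in (S.13) gives $|\mathrm E_p(whz_j)|\le C\delta_j/\sigma_j$. On the other hand,
$$\mathrm E_p(whz_j)=h_j\mathrm E_p(w)+\mathrm E_p\{wz_j(h-h_jz_j)\}.$$
Changing the sign of $z_j$ leaves $h-h_jz_j$ fixed and changes $w$ by at most $C\sigma_j|\langle g,e_j\rangle|$. The last expectation is therefore at most $C\sigma_j|\langle g,e_j\rangle|$ in modulus. Consequently,
$$|h_j|/\sigma_j\le C\big(\delta_j/\sigma_j^2+|\langle g,e_j\rangle|\big).$$
The right side is summable. Indeed, $\sum_j\delta_j/\sigma_j^2=1$, and $\rho$, hence also $g=(\rho^2+\rho)/2$, has an absolutely convergent cosine series. So the function
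$$F=h_0+\frac{h_1e_1}{\sigma_1\langle e_1,\phi_1\rangle}+\sum_{j\ge2}\frac{h_j}{\sigma_j}v_j$$
is bounded, and $h-TF=cz_*\in\mathcal R$ for some constant $c$.

The function $z_*-\sigma_*(b_0+\theta-1/2)$ has conditional mean zero given $Y$, so it is orthogonal to $\mathcal R$. Its inner product with $z_*$ is one. Hence $c=0$, which proves (C3).

In part (ii), take $s(x)=1/2+z_*/\sigma_*$, which does not involve $\omega$ or $\xi$. Since $\bar n=n/2$, the efficiency bound on the $n^{1/2}$ scale is $2\Sigma$. The minimizing property in Section 2.1 gives
$$2\Sigma\le\mathrm E_p\{\rho^2(U_\theta-b_0)^2\}+\mathrm E_q(b_0^2)\le\tfrac94\cdot100+81<400.$$

*Step 4: the testing argument.* Draw all entries of $\omega$ and $\xi$ as independent uniform signs. Fix $l$, take $n=n_l$, and condition on $\omega_{l'}$ and $\xi_{l'}$ for all $l'\ne l$. This determines $\hat p^{(n)}$.

The $2n_l$ observed values of $I_l$ are distinct with probability at least $1-2/l$. On this event, the recorded signs $\xi_l(I_l)Z_{j_l}$ are independent, uniform, and independent of $\omega_l$ and of all other recorded variables. The law of the data then depends on $\omega_l$ only through the target law of $Z$ with $Z_{j_l}$ deleted.

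By (S.12), the two possible densities of this vector are at least $1/2$ and differ by $2\sigma_*K_ln_l^{-1/2}$ in modulus. Their chi-square divergence is at most $8\sigma_*^2K_l^2/n_l$. By Pinsker's inequality, the total variation distance between the two conditional laws of the data is at most $2\sigma_*K_l\le1/4$.

The two values of $\theta$ differ by $2K_ln_l^{-1/2}$. Therefore
$$\mathrm E_{\omega,\xi}\Pr\big(n_l^{1/2}|\bar\theta_{n_l}-\theta|\ge K_l\big)\ge\tfrac38(1-2/l).$$
By the reverse Fatou lemma, the limit superior of these probabilities has expectation at least $3/8$. It is therefore at least $1/3$ for some fixed $(\omega,\xi)$. This proves both parts. ∎

*Proof of Remark 3.* Let $\eta_n\to0$ be the prescribed rate, and let $\epsilon_n\to0$ be any positive sequence. Use the construction with $\tau=\infty$, $\sigma_*=0$ and $r_l=\bar r_l$, choosing $n_l$ so that $\epsilon_{n_l}\le2^{-l-3}$ and $\eta_{n_l}\le\bar r_l/l$. The verification in Step 3 is unchanged. In Step 4 the two conditional laws coincide, while the two values of $\rho$ are at least $2\bar r_l$ apart in $L^2(\nu)$. Hence, for any estimator $\bar\rho_n$, some scenario has
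$$\limsup_l\Pr(\|\bar\rho_{n_l}-\rho\|_\nu\ge l\eta_{n_l})\ge1/3.\qquad∎$$
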